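\documentclass[11pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{theorem}

\newtheorem{Lem}{Lemma}[section]
\newtheorem{Def}[Lem]{Definition}
\newtheorem{The}[Lem]{Theorem}
\newtheorem{Prop}[Lem]{Proposition}
\newtheorem{Cor}[Lem]{Corollary}
\newtheorem{Rem}[Lem]{Remark}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\qed}{\hfill\hbox{\rule{6pt}{6pt}}\medskip}

\begin{document}

\title{On the exponential moments of empirical Tsallis hypodivergences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract.} Hypodivergences remain finite when some probabilities vanish, as those of an empirical distribution $\hat P_N$ often do. We ask how large the Tsallis hypodivergence $D_{\lambda,q}(\hat P_N||P)$ can be for $N$ independent observations from $P$, when the size of the alphabet is unrestricted. For $0<q\le 1$ and $0<s\le 1$, the supremum of $\E\exp\{sND_{\lambda,q}(\hat P_N||P)\}$ over all $N$ and $P$ is exactly $e^{sq\lambda/2}$. For $q,s>0$ outside this range, it is infinite when $\lambda$ is large. The upper bound is a Sanov-type inequality in which the level $\lambda$ replaces the size of the alphabet. We prove it for averages of noncommuting, possibly dependent, random density matrices of any finite dimension, compared with the averages of their conditional means. For $q=1$ we also find the supremum for each fixed $N$, and the optimal constant for the Jensen-Shannon hypodivergence of two independent samples of equal size. Finally, we extend Agrawal's gamma bound for the ordinary relative entropy to i.i.d.\ density matrices.

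\section{Preliminaries}

Alphabets and matrices have a finite size $n$ unless we say otherwise. A \emph{density matrix} is a positive semidefinite matrix of trace one. We identify a probability distribution $P=(p_1,\cdots,p_n)$ with a diagonal density matrix, and an observation of the $i$-th symbol with the $i$-th diagonal matrix unit. The empirical distribution $\hat P_N$ is then the average of $N$ observations. A scalar added to a matrix stands for that multiple of the identity. We write $\ln_q x\equiv\frac{x^{1-q}-1}{1-q}$ and $\ln_1\equiv\log$.

The deviations of $\hat P_N$ from $P$ are traditionally measured by the relative entropy $D(\hat P_N||P)$, which is the rate in Sanov's theorem. The finite-sample bound given by the method of types was improved by Mardia et al.\ \cite{Mardia}. Agrawal \cite{Agrawal} proved that
\begin{equation}\label{agrawal}
\E\exp\{sND(\hat P_N||P)\}\le(1-s)^{-(n-1)}\qquad(0\le s<1),
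\end{equation}
and refinements appear in \cite{Bhatt,Guo}. Such bounds must depend on $n$, since $D(\hat P_N||U)\ge\log(n/N)$ for the uniform distribution $U$. At the Sanov exponent $s=1$ the expectation also grows with $N$.

In 1980 Ferreri \cite{Ferreri} introduced the \emph{hypodivergence} $K_\lambda$ at the level $\lambda>0$. Furuichi, Mitroi-Symeonidis and Symeonidis \cite{FMS} extended it to the \emph{Tsallis hypodivergence}
\begin{equation}\label{hypo}
D_{\lambda,q}(R||P)\equiv-\frac1\lambda\sum_{i=1}^n(1+\lambda r_i)\ln_q\frac{1+\lambda p_i}{1+\lambda r_i},\qquad K_\lambda=D_{\lambda,1}.
\end{equation}
As $\lambda\to\infty$ it tends to the Tsallis divergence. These quantities were designed for distributions with zeros, so it is natural to evaluate them at $R=\hat P_N$.

\emph{Does $D_{\lambda,q}(\hat P_N||P)$ concentrate at the Sanov exponent uniformly over all alphabets, and what is the best constant?}

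Theorem \ref{exact} shows that this happens at every level precisely when $q\le1$ (we always take $q>0$), and that the best constant is $e^{q\lambda/2}$. In particular,
\begin{equation}\label{headline}
\Pr\left(K_\lambda(\hat P_N||P)\ge\varepsilon\right)\le e^{\lambda/2-N\varepsilon}
\end{equation}
for all $n$, $N$, $P$ and $\varepsilon$. The same bound holds for random density matrices. Two expressions from \cite{FMS} turn out to govern these moments: the limiting Hartley hypoentropy of \cite[Remark 3.9]{FMS} and the $q$-product of \cite[Proposition 3.12]{FMS}.

The closest earlier results come from the method of mixtures \cite{Robbins}. It gives the self-normalized inequality of Abbasi-Yadkori, P\'al and Szepesv\'ari \cite{APS}, whose log-determinant term reappears in Theorem \ref{super}. It also gives the gamma mixture bounds of Howard et al.\ \cite{Howard} and the Bregman deviation bounds of Chowdhury et al.\ \cite{Chowdhury} for exponential families. For diagonal matrices and $q=1$, a gamma mixture yields another proof of (\ref{headline}). To reach noncommuting matrices and $q<1$ we use Lieb's concavity theorem instead.

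Tropp \cite{Tropp} applied Lieb's work to the extreme eigenvalues of random sums, and versions with an intrinsic dimension are given in \cite{HKZ,MR}. Bach \cite{Bach} and Chazal, Korba and Bach \cite{CKB} used operator concentration to estimate entropies and regularized divergences of kernel covariance operators. Here we bound the exponential moment of the divergence directly, which is what makes the optimal constants accessible.

\section{Hypodivergences of density matrices}

In this section $0<q\le1$. For positive definite matrices $A$ and $B$ we set
\begin{equation}
\Phi_q(A,B)\equiv\Tr\left[A^q(\ln_qA-\ln_qB)-A+B\right].
\end{equation}
For $q<1$ this equals $\frac1{1-q}\Tr[qA+(1-q)B-A^qB^{1-q}]$. The function $\Phi_q$ is smooth, nonnegative and homogeneous of degree one. It is \emph{jointly convex} in $(A,B)$, by Lieb's concavity theorem \cite{Lieb} for $q<1$ and by its consequence \cite{Lindblad} for $q=1$.

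\begin{Def}
The Tsallis hypodivergence of two density matrices is
\[
D_{\lambda,q}(\sigma||\rho)\equiv\Phi_q\left(\tfrac1\lambda+\sigma,\tfrac1\lambda+\rho\right),\qquad K_\lambda\equiv D_{\lambda,1}.
\]
\end{Def}

For diagonal matrices this is (\ref{hypo}). For $\lambda=q=1$ it is, up to normalization, the regularized relative entropy of \cite{Lendi}.

Let $L_B$ be the Fr\'echet derivative of the matrix function $\ln_q$ at $B$. We use the following standard facts \cite[Chapter V]{Bhatia}. The functions $x^q$ and $\ln_qx$ are operator monotone, so $L_B$ preserves the order of Hermitian matrices. The map $L_B$ is self-adjoint for the trace inner product, and $L_B(H)=B^{-q}H$ whenever $H$ commutes with $B$. We put
\[
\Theta_q(A,B)\equiv L_B(A^q),
\]
which is positive definite and increasing in $A$. The gradient of $\Phi_q$ in its second argument is $1-\Theta_q(A,B)$. We denote the gradient in the first argument by $G_q(A,B)$, so that $G_1(A,B)=\log A-\log B$.

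\begin{Lem}\label{tangent}
For every density matrix $X$,
\[
\Tr XG_q(A,B)\le\log\Tr X\Theta_q(A,B).
\]
\end{Lem}

\textit{Proof:} By continuity we may assume that $X$ is positive definite. For $\gamma,\varepsilon>0$, convexity and homogeneity give
\[
\Phi_q(A+\varepsilon X,B+\varepsilon\gamma X)\le\Phi_q(A,B)+\varepsilon\Phi_q(X,\gamma X).
\]
Here $\Phi_q(X,\gamma X)=\gamma-1-\ln_q\gamma\le\gamma-1-\log\gamma$, because $q\le1$. Differentiating at $\varepsilon=0$, we obtain
\[
\Tr XG_q(A,B)\le\gamma\Tr X\Theta_q(A,B)-1-\log\gamma .
\]
We choose $\gamma=1/\Tr X\Theta_q(A,B)$. \qed

This is the device by which Lieb \cite{Lieb} derived his triple matrix inequality. We now apply it along a segment, in order to add one whole observation. For $\mu>0$ let
\begin{equation}\label{kappa}
\kappa(\mu)\equiv\int_0^1\log(1+\mu u)\,du=\left(1+\frac1\mu\right)\log(1+\mu)-1<\frac\mu2 .
\end{equation}
This is the limit, as $n\to\infty$, of the hypoentropy of the uniform distribution at the level $\mu$ \cite{Ferreri,FMS}.

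\begin{Lem}\label{step}
Let $A,C$ be positive definite and let $X$ be a density matrix. Then
\begin{equation}\label{step1}
\Phi_q(A+X,C)-\Phi_q(A,C)\le\log\Tr X\Theta_q\left(A+\tfrac12,C\right).
\end{equation}
If $A\ge a$ for a scalar $a>0$, then also
\begin{equation}\label{step2}
\Phi_q(A+X,C)-\Phi_q(A,C)\le q\kappa(1/a)+\log\Tr X\Theta_q(A,C).
\end{equation}
\end{Lem}

\textit{Proof:} By Lemma \ref{tangent}, the inequality $X\le1$ and the monotonicity of $\Theta_q$, the left hand side is
\[
\int_0^1\Tr XG_q(A+uX,C)\,du\le\int_0^1\log\Tr XL_C\left((A+u)^q\right)du .
\]
The spectral theorem and scalar concavity give $\int_0^1(A+u)^qdu\le(A+\frac12)^q$. Together with Jensen's inequality for the logarithm, this proves (\ref{step1}). If $A\ge a$, then $(A+u)^q\le(1+u/a)^qA^q$, which proves (\ref{step2}). \qed

\section{Exponential moments of Tsallis hypodivergences}

Let $X_1,X_2,\cdots$ be random density matrices adapted to a filtration $(\mathcal F_j)_{j\ge0}$. We set
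\[
\rho_j\equiv\E[X_j|\mathcal F_{j-1}],\qquad\hat\rho_N\equiv\frac1N\sum_{j=1}^NX_j,\qquad\bar\rho_N\equiv\frac1N\sum_{j=1}^N\rho_j .
\]
For independent observations from $P$ we have $\hat\rho_N=\hat P_N$ and $\bar\rho_N=P$.

\begin{The}\label{super}
Let $0<q\le1$ and $a>0$. Put $A_j=a+X_1+\cdots+X_j$ and $B_j=a+\rho_1+\cdots+\rho_j$. Then
\[
\exp\left\{\Phi_q(A_j,B_j)-\frac q2\Tr\ln_q\frac{B_j}{a}\right\}\quad\mbox{and}\quad\exp\left\{\Phi_q(A_j,B_j)-qj\kappa(1/a)\right\}
\]
are supermartingales, both equal to $1$ at $j=0$.
\end{The}

\textit{Proof:} Fix $j\ge1$ and write $A=A_{j-1}$, $B=B_{j-1}$, $C=B_j=B+\rho_j$. These three matrices are $\mathcal F_{j-1}$-measurable, and so are the positive numbers
\[
m=\Tr\rho_j\Theta_q(A,C),\qquad m'=\Tr\rho_j\Theta_q\left(A+\tfrac12,C\right).
\]
Convexity in the second argument gives
\begin{equation}\label{drift}
\Phi_q(A,C)-\Phi_q(A,B)\le\Tr\rho_j\left(1-\Theta_q(A,C)\right)=1-m .
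\end{equation}
Let $\Delta_j=\Phi_q(A_j,B_j)-\Phi_q(A,B)$. We add (\ref{drift}) to (\ref{step2}) and exponentiate. The resulting bound is linear in $X_j$, hence
\[
\E[e^{\Delta_j}|\mathcal F_{j-1}]\le e^{q\kappa(1/a)}\,me^{1-m}\le e^{q\kappa(1/a)} .
\]
This proves the assertion about the second process.

Using (\ref{step1}) in the same way, we find
\[
\E[e^{\Delta_j}|\mathcal F_{j-1}]\le m'e^{1-m}\le e^{m'-m}.
\]
Since $A\ge a$, we have $(A+\frac12)^q-A^q\le\frac q2a^{q-1}$. We apply $L_C$ and use $L_C(1)=C^{-q}$, followed by the concavity of $H\mapsto\Tr\ln_qH$:
\[
m'-m\le\frac q2a^{q-1}\Tr\rho_jC^{-q}\le\frac q2a^{q-1}\Tr[\ln_qC-\ln_qB]=\frac q2\Tr\left[\ln_q\frac Ca-\ln_q\frac Ba\right].
\]
This proves the assertion about the first process. \qed

\begin{Cor}\label{bounds}
For $0<q\le1$, $\lambda>0$ and $N\ge1$ we have
\begin{equation}\label{local}
\E\exp\left\{ND_{\lambda,q}(\hat\rho_N||\bar\rho_N)-\frac q2\Tr\ln_q(1+\lambda\bar\rho_N)\right\}\le1
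\end{equation}
and
\begin{equation}\label{global}
\E\exp\left\{ND_{\lambda,q}(\hat\rho_N||\bar\rho_N)\right\}\le e^{qN\kappa(\lambda/N)}<e^{q\lambda/2}.
\end{equation}
In particular, for all $x>0$,
\begin{equation}\label{tail}
\Pr\left(ND_{\lambda,q}(\hat\rho_N||\bar\rho_N)\ge\frac{q\lambda}2+x\right)\le e^{-x}.
\end{equation}
\end{Cor}

\textit{Proof:} Take $a=N/\lambda$ in Theorem \ref{super}. Then $B_N/a=1+\lambda\bar\rho_N$, and homogeneity gives $\Phi_q(A_N,B_N)=ND_{\lambda,q}(\hat\rho_N||\bar\rho_N)$. The tail bound follows from Markov's inequality. \qed

For diagonal $\bar\rho_N=P$, the trace in (\ref{local}) is the $q$-logarithm of the $q$-product of the numbers $1+\lambda p_i$. As in \cite[Propositions 2.4 and 3.12]{FMS}, it is at most $n\ln_q(1+\lambda/n)\le\lambda$. For $q=1$ and i.i.d.\ matrices with mean $\rho$, (\ref{local}) reads
\begin{equation}\label{det}
\E\exp\{NK_\lambda(\hat\rho_N||\rho)\}\le\sqrt{\det(1+\lambda\rho)} .
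\end{equation}

We next show that (\ref{global}) cannot be improved uniformly in $N$, even for independent classical observations. Let
\[
M_N(\lambda,q,s)\equiv\sup_{n,P}\E\exp\{sND_{\lambda,q}(\hat P_N||P)\},\qquad M(\lambda,q,s)\equiv\sup_NM_N(\lambda,q,s).
\]

\begin{The}\label{exact}
Let $q>0$ and $s>0$.
\begin{itemize}
\item[(1)] If $q\le1$ and $s\le1$, then $M(\lambda,q,s)=e^{sq\lambda/2}$ for every $\lambda>0$.
\item[(2)] If $s\le1$, then $M_N(\lambda,1,s)=e^{sN\kappa(\lambda/N)}$ for every $\lambda>0$ and $N\ge1$.
\item[(3)] If $q>1$ or $s>1$, then $M(\lambda,q,s)=\infty$ for all sufficiently large $\lambda$.
\end{itemize}
\end{The}

\textit{Proof:} The upper bounds in (1) and (2) follow from (\ref{global}) and Jensen's inequality.

For the lower bounds, take $P=U$ and $a=N/\lambda$. As $n\to\infty$, the $N$ observations are distinct with probability tending to one. On that event, dropping the nonnegative terms of the unobserved symbols, we have
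\[
ND_{\lambda,q}(\hat P_N||U)\ge N\Phi_q(a+1,a+N/n).
\]
Thus $M_N(\lambda,q,s)\ge\exp\{sN\Phi_q(a+1,a)\}$. By Taylor's formula,
\[
\Phi_q(a+1,a)=\frac qa\int_0^1(1-u)\left(1+\frac ua\right)^{q-2}du .
\]
For $q=1$ this equals $\kappa(1/a)$, which proves (2). For every $q\le1$ we have $N\Phi_q(a+1,a)\to q\lambda/2$ as $N\to\infty$, which proves (1).

For (3), take $P=(p,1-p)$ and $R=(1,0)$ with $0<p<1$. The event $\hat P_N=R$ has probability $p^N$, so
\[
M_N(\lambda,q,s)\ge\exp\{N(sD_{\lambda,q}(R||P)+\log p)\}.
\]
Moreover $D_{\lambda,q}(R||P)\to-\ln_qp$ as $\lambda\to\infty$. It is therefore enough to find $p$ with $-s\ln_qp>-\log p$. If $s>1$, any $p$ close to $1$ will do. If $q>1$, any $p$ close to $0$ will do. \qed

The uniform distributions used in this proof also show that the term $q\lambda/2$ in (\ref{tail}) cannot be lowered.

\begin{Rem}\label{gauss}
The bound (\ref{det}) is nearly attained by each individual distribution $P$. By the central limit theorem, $NK_\lambda(\hat P_N||P)$ converges in law to $\frac12\sum_i\xi_i^2/(p_i+1/\lambda)$, where $\xi$ is a centered Gaussian vector with covariances $p_i\delta_{ik}-p_ip_k$. Fatou's lemma and a Gaussian integral give
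\begin{equation}\label{fatou}
\liminf_{N\to\infty}\E\exp\{NK_\lambda(\hat P_N||P)\}\ge\left(\frac{\prod_i(1+\lambda p_i)}{1+\lambda\sum_ip_i^2}\right)^{1/2}.
\end{equation}
\end{Rem}

\begin{Rem}
The inequalities (\ref{global}) and (\ref{tail}) remain valid on countably infinite alphabets. There $D_{\lambda,q}(R||P)$ is the series of the nonnegative terms $\Phi_q(\frac1\lambda+r_i,\frac1\lambda+p_i)$. Its $n$-th partial sum is at most the hypodivergence obtained by merging all later symbols into one, so monotone convergence applies.
\end{Rem}

For comparison, the quadratic estimate $K_\lambda(\sigma||\rho)\le\frac\lambda2\Tr(\sigma-\rho)^2$ and the bounded differences inequality give, for i.i.d.\ samples and $q=1$, the threshold $\frac\lambda2(1+\sqrt x)^2$. In (\ref{tail}) the deviation term does not grow with the level. One consequence is a Bernstein inequality that holds for all subspaces at once and has no logarithmic factor.

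\begin{Cor}
Let $\lambda,x>0$ and $\varepsilon=(\lambda/2+x)/N$. With probability at least $1-e^{-x}$, every orthogonal projection $\Pi$ satisfies
\[
\left|\Tr\Pi(\hat\rho_N-\bar\rho_N)\right|\le\sqrt{2\varepsilon\left(\Tr\Pi\bar\rho_N+\frac{\operatorname{rank}\Pi}{\lambda}\right)}+\frac23\varepsilon .
\]
\end{Cor}

\textit{Proof:} Let $\Pi\ne0$, $y=\Tr\Pi(\frac1\lambda+\bar\rho_N)$ and $\delta=\Tr\Pi(\hat\rho_N-\bar\rho_N)$. Relative entropy does not increase under the measurement $\{\Pi,1-\Pi\}$ \cite{Lindblad}. Combining this with the scalar inequality behind Bernstein's bound, we get
\[
K_\lambda(\hat\rho_N||\bar\rho_N)\ge\Phi_1(y+\delta,y)\ge\frac{\delta^2}{2(y+|\delta|/3)} .
\]
By (\ref{tail}), the left hand side is below $\varepsilon$ with the stated probability. It remains to solve the quadratic inequality for $|\delta|$. \qed

\section{Reversed and Jensen-Shannon hypodivergences}

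The divergence $D(P||\hat P_N)$ is infinite as soon as one symbol of positive probability is missing from the sample. The corresponding hypodivergence is finite, and the indices $q<1$ allow us to control it.

\begin{Prop}\label{reverse}
In the setting of Section 3, let $0<q\le1$ and $\lambda,x>0$. With probability at least $1-e^{-x}$,
\[
NK_\lambda(\bar\rho_N||\hat\rho_N)\le(1+\lambda)^q\left(\frac\lambda2+\frac xq\right).
\]
\end{Prop}

\textit{Proof:} Write the spectral decompositions $\frac1\lambda+\hat\rho_N=\sum_i\alpha_iE_i$ and $\frac1\lambda+\bar\rho_N=\sum_k\beta_kF_k$. As in \cite{NS}, the weights $w_{ik}=\Tr E_iF_k\ge0$ reduce both divergences to scalar ones:
\[
D_{\lambda,q}(\hat\rho_N||\bar\rho_N)=\sum_{i,k}w_{ik}\beta_k\Phi_q\left(\frac{\alpha_i}{\beta_k},1\right),\qquad
K_\lambda(\bar\rho_N||\hat\rho_N)=\sum_{i,k}w_{ik}\beta_k\Phi_1\left(1,\frac{\alpha_i}{\beta_k}\right).
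\]
All the ratios are at least $1/(1+\lambda)$. The functions $\Phi_q(z,1)$ and $\Phi_1(1,z)$ vanish at $z=1$ together with their first derivatives. Their second derivatives are $qz^{q-2}$ and $z^{-2}$. Hence $\Phi_q(z,1)\ge q(1+\lambda)^{-q}\Phi_1(1,z)$ for $z\ge1/(1+\lambda)$, and (\ref{tail}) completes the proof. \qed

\begin{Rem}
The choice $q=1/\log(e+\lambda)$ gives the bound $e\{\lambda/2+x\log(e+\lambda)\}$. The logarithm is necessary. For a fair coin, the event $\hat P_N=(1,0)$ has probability $2^{-N}>e^{-N}$, and on it $K_\lambda(P||\hat P_N)\ge\frac12\log(1+\lambda/2)-\frac12$. Taking $x=N\to\infty$, we see that the coefficient of $x$ in any bound of this form is at least that large.
\end{Rem}

We turn to two samples. Following \cite[Section 5]{FMS}, the Jensen-Shannon hypodivergence is
\[
JS_\lambda(\sigma||\tau)\equiv\frac12K_\lambda\left(\sigma\Big|\Big|\frac{\sigma+\tau}2\right)+\frac12K_\lambda\left(\tau\Big|\Big|\frac{\sigma+\tau}2\right).
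\]
Its second arguments now depend on the observations, and we need one more estimate.

\begin{Lem}\label{ranktwo}
Let $C\ge a>0$, and let $Z$ be a density matrix of rank at most two. Then
\[
\Tr Z\log\left(C+\tfrac12\right)-\int_0^1\Tr Z\log(C+uZ)\,du\le\frac1{4a}.
\]
\end{Lem}

\textit{Proof:} For $v\ge0$ put $T=(C+v)^{-1}$, $r=(a+v)^{-1}$, $W=Z^{1/2}TZ^{1/2}$ and $w=\Tr W$. Then $T\le r$ and $0\le w\le r$. For $H\ge0$ we have
\[
\log(C+H)-\log C=\int_0^\infty\left[T-(T^{-1}+H)^{-1}\right]dv .
\]
For $H=\frac12$, the integrand satisfies
\[
\Tr Z\left[T-\left(T^{-1}+\tfrac12\right)^{-1}\right]=\Tr Z\,T^2(2+T)^{-1}\le\frac{wr}{2+r}.
\]
For $H=uZ$ we use the identity $Z^{1/2}(T^{-1}+uZ)^{-1}Z^{1/2}=W(1+uW)^{-1}$. The matrix $W$ has at most two nonzero eigenvalues, and $z\mapsto uz^2/(1+uz)$ is convex on $[0,\infty)$. Thus
\[
\Tr Z\left[T-(T^{-1}+uZ)^{-1}\right]=\Tr uW^2(1+uW)^{-1}\ge\frac{uw^2}{2+uw}.
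\]
The integral of the last expression over $0\le u\le1$ is $w-2\log(1+w/2)$. So the quantity in the lemma is at most
\[
\int_0^\infty\left\{2\log\left(1+\frac w2\right)-\frac{2w}{2+r}\right\}dv .
\]
The integrand is increasing in $w\in[0,r]$. At $w=r$ it equals $2\int_0^{r/2}z(1+z)^{-2}dz\le r^2/4$. Finally, $\int_0^\infty r^2dv=1/a$. \qed

\begin{The}\label{twosample}
Let $X_1,\cdots,X_N,Y_1,\cdots,Y_N$ be independent random density matrices with $\E X_j=\E Y_j$ for every $j$. Denote the two averages by $\hat\rho_N$ and $\hat\sigma_N$. Then
\[
\E\exp\{2N\,JS_\lambda(\hat\rho_N||\hat\sigma_N)\}\le e^{\lambda/2}.
\]
For every $\lambda>0$, this is the smallest constant valid for all $N$ and $n$, even for i.i.d.\ classical samples.
\end{The}

\textit{Proof:} Put $a=N/\lambda$, $A_j=a+X_1+\cdots+X_j$, $B_j=a+Y_1+\cdots+Y_j$, and
\[
\Psi(A,B)\equiv\Phi_1(A,C)+\Phi_1(B,C)=\Tr[A\log A+B\log B-2C\log C],\qquad C=\frac{A+B}2 .
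\]
Then $2N\,JS_\lambda(\hat\rho_N||\hat\sigma_N)=\Psi(A_N,B_N)$.

We may assume that every $X_j$ and $Y_j$ has rank one. Indeed, replace each of them independently by the projection onto a vector of an orthonormal eigenbasis, chosen with probability equal to its eigenvalue. This preserves independence and the means. Since $e^\Psi$ is jointly convex, it can only increase the expectation.

Fix $j$ and write $A=A_{j-1}$, $B=B_{j-1}$, $X=X_j$, $Y=Y_j$ and $Z=(X+Y)/2$. The increment $\Delta_j=\Psi(A+X,B+Y)-\Psi(A,B)$ equals
\[
\int_0^1\Tr\left[X\log(A+uX)+Y\log(B+uY)-2Z\log(C+uZ)\right]du .
\]
Let $A'=A+\frac12$, $B'=B+\frac12$ and $C'=C+\frac12$. Operator monotonicity and scalar concavity give $\int_0^1\log(A+uX)du\le\int_0^1\log(A+u)du\le\log A'$, and likewise for $B$. By Lemmas \ref{ranktwo} and \ref{tangent},
\begin{eqnarray*}
\Delta_j&\le&\frac1{2a}+\Tr X(\log A'-\log C')+\Tr Y(\log B'-\log C')\\
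&\le&\frac1{2a}+\log\Tr X\Theta_1(A',C')+\log\Tr Y\Theta_1(B',C').
\end{eqnarray*}
Now $\Theta_1(A',C')+\Theta_1(B',C')=2L_{C'}(C')=2$. Given the earlier pairs, $X$ and $Y$ are independent with a common mean $\rho_j$. With $m=\Tr\rho_j\Theta_1(A',C')$, the conditional expectation of $e^{\Delta_j}$ is therefore at most
\[
e^{1/(2a)}m(2-m)\le e^{1/(2a)} .
\]
Iteration gives the bound $e^{N/(2a)}=e^{\lambda/2}$.

For optimality, draw both samples from $U$ and let $n\to\infty$. With probability tending to one, all $2N$ observations are distinct. In that case
\[
\Psi(A_N,B_N)=2N\left\{\phi(a+1)+\phi(a)-2\phi\left(a+\tfrac12\right)\right\},\qquad\phi(z)=z\log z .
\]
The braces equal $\frac1{4a}+O(a^{-2})$, so the right hand side tends to $\lambda/2$ as $N\to\infty$. \qed

Consequently, the two-sample test that rejects when $2N\,JS_\lambda\ge\lambda/2+\log(1/\alpha)$ has level at most $\alpha$. This holds for every sample size, dimension and common distribution.

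\section{From hypodivergence back to relative entropy}

In this section $X_1,\cdots,X_N$ are i.i.d.\ $n\times n$ density matrices with mean $\rho$, and $D(\sigma||\rho)\equiv\Tr\sigma(\log\sigma-\log\rho)$. We replace the scalar shift $1/\lambda$ by a multiple of $\rho$.

\begin{Prop}\label{skew}
For $0<\theta<1$,
\[
\E\exp\left\{\frac N\theta D\left(\theta\hat\rho_N+(1-\theta)\rho\,||\,\rho\right)\right\}\le(1-\theta)^{-(n-1)/2}.
\]
\end{Prop}

\textit{Proof:} The matrices $X_j$ are almost surely supported on the range of $\rho$. We may thus assume that $\rho$ is positive definite and that $n\ge2$. Let $b=N(1-\theta)/\theta$, $A_j=b\rho+X_1+\cdots+X_j$ and $B_j=(b+j)\rho$. The exponent in the statement is $\Phi_1(A_N,B_N)$.

Fix $j$, and put $k=b+j-1=\Tr A_{j-1}$ and $\ell=\log(1+1/k)$. Direct computation gives
\[
\Phi_1(A_{j-1},B_j)-\Phi_1(A_{j-1},B_{j-1})=1-k\ell .
\]
Since $L_{B_j}$ is self-adjoint and $L_{B_j}(\rho)=1/(k+1)$, we also have
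\[
\Tr\rho\,\Theta_1\left(A_{j-1}+\tfrac12,B_j\right)=\frac{k+n/2}{k+1}.
\]
By (\ref{step1}) and the inequality $\ell\ge1/(k+\frac12)$, the exponential of the $j$-th increment has conditional expectation at most
\[
\left(1+\frac{n-2}{2(k+1)}\right)e^{1-k\ell}\le e^{(n-2)\ell/2}e^{\ell/2}=\left(\frac{k+1}k\right)^{(n-1)/2}.
\]
The product over $j$ is $(1+N/b)^{(n-1)/2}=(1-\theta)^{-(n-1)/2}$. \qed

For $\rho=U$ and $\theta=\lambda/(n+\lambda)$, the exponent is $NK_\lambda(\hat\rho_N||U)$ and the bound is $(1+\lambda/n)^{(n-1)/2}$. This coincides with the lower bound (\ref{fatou}), so Proposition \ref{skew} is sharp for all $n$ and $\theta$.

\begin{The}\label{matrixagrawal}
For $0\le s<1$,
\[
\E\exp\{sND(\hat\rho_N||\rho)\}\le(1-s)^{-(n-1)}.
\]
\end{The}

\textit{Proof:} Again we may assume that $\rho$ is positive definite. Put $H=\hat\rho_N-\rho$ and
\[
g(\theta)=D(\rho+\theta H||\rho),\qquad c(\theta)=\theta+(1-\theta)\log(1-\theta).
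\]
Both functions are continuous on $[0,1]$ and vanish at $0$ together with their first derivatives. Also $c(1)=1$ and $c''(\theta)=1/(1-\theta)$. Rescaling the integral formula for $g''$, we obtain
\[
\frac{g''(\theta)}{c''(\theta)}=\int_0^\infty\Tr\left[\left(H\left(\rho+\frac\theta{1-\theta}\hat\rho_N+v\right)^{-1}\right)^2\right]dv .
\]
This ratio is nonincreasing in $\theta$, because $0\le T'\le T$ implies $\Tr HT'HT'\le\Tr HTHT$.

Therefore $f=g-g(1)c$ is convex on an interval $[0,\theta_0]$ and concave on $[\theta_0,1]$, where either interval may be a point. Since $f(0)=f'(0)=f(1)=0$, we conclude that $f\ge0$. In other words, $g(\theta)\ge c(\theta)D(\hat\rho_N||\rho)$.

Given $0<s<1$, choose $\theta\in(0,1)$ with $c(\theta)/\theta=s$. By Proposition \ref{skew}, the expectation in the theorem is at most $(1-\theta)^{-(n-1)/2}$. Finally, the inequality between the geometric and logarithmic means gives
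\[
1-s=\frac{1-\theta}\theta\log\frac1{1-\theta}\le\sqrt{1-\theta}.
\]
The case $s=0$ is trivial. \qed

For classical observations this is Agrawal's inequality (\ref{agrawal}). The exponent $n-1$ survives the passage to noncommuting samples, although the set of density matrices has dimension $n^2-1$.

\section{Concluding remarks}

The level of a hypodivergence has a statistical meaning: it plays the part of a number of degrees of freedom. Under the hypothesis $P$, the likelihood ratio statistic $2ND(\hat P_N||P)$ has asymptotically $n-1$ degrees of freedom when all $p_i>0$. The statistic $2NK_\lambda(\hat P_N||P)$ exceeds $\lambda+2x$ with probability at most $e^{-x}$ for every $N$ and $n$, and $\lambda$ cannot be replaced by a smaller number.

Since Theorem \ref{super} provides supermartingales, Ville's inequality makes the bounds uniform in time when the ratio $a=N/\lambda$ is kept fixed. For example, with probability at least $1-e^{-x}$,
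\[
NK_{N/a}(\hat\rho_N||\bar\rho_N)\le\frac12\log\det\left(1+\frac Na\bar\rho_N\right)+x\qquad\mbox{for all }N\ge1 .
\]

Three questions are not settled here. For $q<1$ we have not determined $M_N(\lambda,q,s)$ at a fixed sample size. For $q>1$ or $s>1$ we have not located the level at which $M(\lambda,q,s)$ becomes infinite. Lastly, we found the optimal two-sample constant only for $q=1$.

\end{document}
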